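\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}\,}
\newcommand{\Var}{\mathrm{Var}\,}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{The most and the least variable quantity traded\\ in efficient markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which distributions of valuations and costs make the efficient quantity traded between $N$ buyers and $M$ sellers most variable, and which make it least variable, when its mean $\mu$ is given. We answer both questions in the convex order, for all $N$ and $M$. For independent agents with arbitrary distributions, the largest law is a censored binomial. If the agents on each side are also identically distributed, the smallest law arises from logistic valuations and costs with a common scale. In this second setting the variance lies between $(2/\mu+1/(N-\mu)+1/(M-\mu))^{-1}$ and $\mu(1-\mu/\max\{N,M\})$. The lower bound is within $1/4$ of the true minimum, and the upper bound is attained when $N=M$. For independent valuations and costs in $[0,1]$, we deduce binomial bounds for the variance and the exponential moments of welfare, which are also attained when $N=M$.

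\medskip
\noindent 2020 Mathematics Subject Classification: Primary 60E15; Secondary 91B26; 62G30
\end{abstract}

\section{Introduction and main results}
\label{sec:1}

An intermediary who runs a market has to plan for the number of trades, which determines both the income from fees and the clearing capacity required. The average of this number is easy to observe. The distributions of the valuations and costs behind it are much harder to learn. It is therefore natural to ask how large, and how small, the fluctuations of the quantity traded can be when only its mean and the numbers of participants are known.

Work on the law of the quantity traded in a call market goes back at least to Mendelson~\cite{me82}. When all valuations and costs are drawn independently from one continuous distribution, that law is hypergeometric (see Muni Toke~\cite{mt15}). When the two sides have different distributions, Derksen, Kleijn and de Vilder~\cite{dkv19} give an exact formula on a discrete price grid and explore its dependence on the distributions through examples. The work closest to ours is that of Muir and Borovkov~\cite{mb16}. They prove that the efficient quantity and welfare are jointly asymptotically normal in large markets, for two fixed distributions whose densities are smooth and bounded away from zero. Their limiting variance for the quantity involves the two densities at the equilibrium price, so it is not determined by the mean.

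Bounds that do not involve the distributions are classical for sums of independent variables (Hoeffding~\cite{ho56,ho63}), but the quantity traded is not in general distributed as such a sum. The method of bounded differences (McDiarmid~\cite{mc89}) does apply. It takes no account of the mean, however, and gives no lower bounds.

In this paper we find the exact extremal laws in both directions, for markets of every size and with no regularity conditions. To our knowledge, neither extremal problem has been considered before. One consequence is that the range of variances allowed by the limit theorem of~\cite{mb16} is respected by every finite market with independent agents that are identically distributed on each side, with no error term. The rest of this section describes the model and states the results. Section~\ref{sec:2} discusses applications and extensions, and Section~\ref{sec:3} contains the proofs.

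There are $N\ge1$ buyers with real valuations $V_1,\dots,V_N$ and $M\ge 1$ sellers with real costs $C_1,\dots,C_M$. Each agent trades at most one unit of a single good. Put
\[
m:=N\wedge M,\qquad n:=N\vee M,
\]
and order the valuations and costs as $V_{[1]}\ge\dots\ge V_{[N]}$ and $C_{(1)}\le\dots\le C_{(M)}$. The efficient quantity and welfare are
\[
K:=\bigl|\{1\le k\le m: V_{[k]}\ge C_{(k)}\}\bigr|,\qquad
W:=\sum_{k=1}^m (V_{[k]}-C_{(k)})^+ .
\]
We write $\mu:=\bE K$. Since $V_{[k]}-C_{(k)}$ is non-increasing in $k$,
\begin{equation}
\label{eq:event}
\{K\ge k\}=\{V_{[k]}\ge C_{(k)}\},\qquad 1\le k\le m.
\end{equation}
The upper bounds need only the first of the following assumptions. The lower bounds need both.

\medskip
{\bf (A1)} {\em The random variables $V_1,\dots,V_N,C_1,\dots,C_M$ are independent.}

\medskip
{\bf (A2)} {\em The valuations have a common distribution function $F$, and the costs have a common distribution function $G$.}
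\medskip

Variability will be compared in the convex order: $X\cx Y$ means that $\bE\phi(X)\le\bE\phi(Y)$ for every convex $\phi:\mathbb R\to\mathbb R$. Let $B_p$ be a binomial random variable with parameters $n$ and $p$. The censored variable $B_p\wedge m$ is the efficient quantity of a market satisfying {\bf (A1)} and {\bf (A2)}. If $N\ge M$, let all costs be $1/2$, and let each valuation be $1$ with probability $p$ and $0$ otherwise. If $N<M$, let all valuations be $1/2$, and let each cost be $0$ with probability $p$ and $1$ otherwise. Our first result says that these markets, in which only the long side is random, are the most variable ones.

\begin{theorem}
\label{thm:1}
Assume {\bf (A1)}.

\smallskip
{\rm (i)} Let $1\le k<l\le n$ and $p\in[0,1]$. If $\bP(K\ge k)\le \bP(B_p\ge k)$, then $\bP(K\ge l)\le\bP(B_p\ge l)$.

\smallskip
{\rm (ii)} If $p$ is chosen so that $\bE(B_p\wedge m)=\mu$, then
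\[
K\ \cx\ B_p\wedge m\ \cx\ B_{\mu/n}.
\]
In particular, $\Var K\le\mu(1-\mu/n)$.
\end{theorem}

For $\theta>0$, let $K_\theta$ be the efficient quantity in the market satisfying {\bf (A1)} and {\bf (A2)} with the logistic distributions
\begin{equation}
\label{eq:logistic}
F(x)=\frac1{1+\theta e^{-x}},\qquad G(x)=\frac1{1+e^{-x}}.
\end{equation}
These have proportional odds:
\begin{equation}
\label{eq:odds}
(1-F(x))\,G(x)=\theta\,F(x)\,(1-G(x)),\qquad x\in\mathbb R.
\end{equation}
For $\theta=1$ we have $F=G$, so $K_1$ has the hypergeometric law $\bP(K_1=k)=\binom Nk\binom Mk\big/\binom{N+M}{M}$. The logistic markets are the least variable ones.

\begin{theorem}
\label{thm:2}
Assume {\bf (A1)}, {\bf (A2)} and $0<\mu<m$.

\smallskip
{\rm (i)} Let $1\le k<l\le m$ and $\theta>0$. If $\bP(K\ge k)\ge\bP(K_\theta\ge k)$, then $\bP(K\ge l)\ge\bP(K_\theta\ge l)$.

\smallskip
{\rm (ii)} There is a unique $\theta$ with $\bE K_\theta=\mu$, and for this value $K_\theta\cx K$.

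\smallskip
{\rm (iii)} Let $m\ge2$, and let $\theta$ be as in {\rm (ii)}. Then $\Var K=\Var K_\theta$ if and only if $F$ and $G$ are continuous and satisfy \eqref{eq:odds}. In particular, $K$ has the mean and the variance of the hypergeometric variable $K_1$ if and only if $F=G$ and this distribution function is continuous.
\end{theorem}

The last assertion is a converse to the known fact that $K$ is hypergeometric when $F=G$ is continuous. For $N=M=2$ and continuous distributions, it follows from the result of Lehmann~\cite{le51} that $\bP(K\neq1)\ge1/3$, with equality only when $F=G$.

Theorem~\ref{thm:2} describes the least variance implicitly. The next result determines it to within $1/4$, uniformly in all the parameters. Put
\[
H(x):=\Bigl(\frac2x+\frac1{N-x}+\frac1{M-x}\Bigr)^{-1},\qquad 0<x<m.
\]

\begin{theorem}
\label{thm:3}
For every $\theta>0$,
\begin{equation}
\label{eq:quarter}
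H(\bE K_\theta)<\Var K_\theta\le H(\bE K_\theta)+\tfrac14 .
\end{equation}
Consequently, if {\bf (A1)} and {\bf (A2)} hold and $0<\mu<m$, then
\begin{equation}
\label{eq:sandwich}
\Bigl(\frac2\mu+\frac1{N-\mu}+\frac1{M-\mu}\Bigr)^{-1}<\Var K\le\mu\Bigl(1-\frac\mu n\Bigr).
\end{equation}
\end{theorem}

\begin{remark}
Let $N=M$ and $p=\mu/N$. Then \eqref{eq:sandwich} reads
\[
\tfrac12\,Np(1-p)<\Var K\le Np(1-p).
\]
Thus the mean determines the variance up to a factor of two, whatever $F$ and $G$ are. The upper bound is attained. By \eqref{eq:quarter}, the factor $\frac12$ cannot be replaced by a larger constant independent of $N$.
\end{remark}

To treat welfare, let $K(t)$ be the efficient quantity when a tax $t\ge0$ is added to every cost, and put $\mu(t):=\bE K(t)$.

\begin{theorem}
\label{thm:4}
Assume {\bf (A1)}.

\smallskip
{\rm (i)} If $\bE W<\infty$, then
\[
(\Var W)^{1/2}\le\int_0^\infty\bigl[\mu(t)(1-\mu(t)/n)\bigr]^{1/2}dt .
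\]

{\rm (ii)} If all valuations and costs lie in $[0,1]$ and $w:=\bE W/n$, then
\[
\Var W\le nw(1-w),\qquad \bE e^{sW}\le(1-w+we^s)^n,\quad s\in\mathbb R .
\]
When $N=M$, both bounds are attained for every $w\in[0,1]$, by zero costs and Bernoulli valuations with parameter $w$.
\end{theorem}

The proofs of Theorems~\ref{thm:1} and~\ref{thm:2} compare $\bP(K\ge k+1)$ with $\bP(K\ge k)$. For the upper bound, we show that a sharp inequality between consecutive order statistics on one side of the market is preserved when the two sides are combined. The principle behind this step comes from the work of Bobkov~\cite{bo96,bo97} on isoperimetry for product measures under uniform enlargement. For the lower bound, we observe that the laws of pairs of uniform order statistics form an exponential family in the rank $k$, and use the Neyman--Pearson argument. For Theorem~\ref{thm:3}, we represent the law of $K_\theta$ as a noncentral hypergeometric law multiplied by a linear function, and bound the slope of that function.

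\begin{remark}
Theorem~\ref{thm:4}(ii) compares $W$ with $B_w$ for quadratic and exponential test functions. We do not know whether $W\cx B_w$.
\end{remark}

\section{Applications and extensions}
\label{sec:2}

We first compare \eqref{eq:sandwich} with the large market limit. In Theorem~1 of~\cite{mb16}, the approximating normal law for $K$ has mean $x=Nt_\alpha$. Its variance can be rewritten as
\[
\eta^2\,x\Bigl(1-\frac xN\Bigr)+(1-\eta)^2\,x\Bigl(1-\frac xM\Bigr),\qquad \eta:=\frac{Mg}{Nf+Mg},
\]
where $f$ and $g$ are the values of the densities of $F$ and $G$ at the equilibrium price. As $\eta$ runs over $[0,1]$, this expression has minimum $H(x)$ and maximum $x(1-x/n)$. Theorem~\ref{thm:3} shows that these two bounds, evaluated at the true mean, hold exactly. They hold in small markets, and also for distributions with atoms or gaps, for which the normal approximation can fail.

Theorems~\ref{thm:1} and~\ref{thm:4} give tail bounds by the usual exponential Chebyshev argument (see~\cite{ho63}). Assume {\bf (A1)}, and let $Z$ be either $K$ or, if valuations and costs lie in $[0,1]$, the welfare $W$. With $p:=\bE Z/n\in(0,1)$,
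\[
\bP(Z\ge nx)\le\Bigl[\Bigl(\frac px\Bigr)^x\Bigl(\frac{1-p}{1-x}\Bigr)^{1-x}\Bigr]^n,\qquad p\le x<1,
\]
and the same expression bounds $\bP(Z\le nx)$ for $0<x\le p$.

The results for $K$ are not confined to the efficient mechanism. As is pointed out in Section~2 of~\cite{mb16}, many mechanisms, including profit-maximising and constrained efficient ones, trade the efficient quantity for suitably transformed valuations and costs. Such transformations preserve {\bf (A1)}, even if each agent has a different one, so Theorem~\ref{thm:1} applies to the quantity these mechanisms trade. If {\bf (A2)} holds and one transformation is used for each side, then Theorems~\ref{thm:2} and~\ref{thm:3} apply as well, with the transformed distributions in place of $F$ and $G$.

Theorem~\ref{thm:1} also extends to trades that require one agent from each of $r$ groups, such as a buyer, a producer and a carrier. Let the values of all agents be independent, with costs counted as negative values, and let $X^j_{[k]}$ be the $k$th largest value in group $j$. Let $m$ and $n$ be the smallest and the largest group size. The efficient quantity is the number of $k\le m$ with $X^1_{[k]}+\dots+X^r_{[k]}\ge0$. The proof of Theorem~\ref{thm:1} applies, with Lemma~\ref{lem:3} used $r-1$ times instead of once, and gives the same bounds for every $r$.

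Three examples show the limits of the results. First, Theorem~\ref{thm:1} cannot be obtained by representing $K$ as a sum of independent Bernoulli variables and citing~\cite{ho56}. For $N=5$ and $M=2$, the law of $B_{1/2}\wedge2$ is $(1,5,26)/32$, which is not even log-concave. Second, the lower bounds fail without {\bf (A2)}, since deterministic agents can make $K$ equal to any constant in $\{0,\dots,m\}$. Third, it matters that there is a single good. Let $N=M$, let all valuations be $1$ and all costs be $0$, and assign each agent to one of two goods by tossing a fair coin. The total quantity traded is $N-|X-Y|$, where $X$ and $Y$ are independent copies of $B_{1/2}$. Its variance is asymptotic to $(1/2-1/\pi)N$, whereas $\mu(1-\mu/N)=O(N^{1/2})$.

\section{Proofs of the main results}
\label{sec:3}

We write $F^{(-1)}(t):=\inf\{x:F(x)\ge t\}$, $0<t<1$, for the quantile function of a distribution function $F$. Thus $F^{(-1)}(t)\le x$ if and only if $t\le F(x)$. For random variables $X,Y$ with values in $\{0,\dots,r\}$, we write $X\preceq Y$ if
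\[
\bP(X\ge k)\le\bP(Y\ge k)\quad\Longrightarrow\quad \bP(X\ge k+1)\le\bP(Y\ge k+1),\qquad 1\le k<r.
\]
A log-concave sequence is understood to be non-negative and to have no internal zeros. The following facts are standard (see Karlin and Novikoff~\cite{kn63} and Whitt~\cite{wh85}); we include the short proof.

\begin{lemma}
\label{lem:1}
Let $X,Y$ take values in $\{0,\dots,r\}$.

{\rm (a)} If $X\preceq Y$ and $\bE X=\bE Y$, then $X\cx Y$. If in addition $\Var X=\Var Y$, then $X$ and $Y$ have the same law.

{\rm (b)} If $\bP(Y=j)>0$ for $0\le j\le r$ and the sequence $a_j:=\bP(X=j)/\bP(Y=j)$ is log-concave, then $X\preceq Y$.
\end{lemma}

\noindent{\em Proof.} Put $\Delta_k:=\bP(X\ge k)-\bP(Y\ge k)$ for $1\le k\le r$.

(a) We have $\sum_k\Delta_k=0$, and there is a $j$ such that $\Delta_k>0$ for $k\le j$ and $\Delta_k\le0$ for $k>j$. For convex $\phi$ and $c:=(\phi(j+1)-\phi(j-1))/2$,
\[
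\bE\phi(X)-\bE\phi(Y)=\sum_{k=1}^r\bigl(\phi(k)-\phi(k-1)-c\bigr)\Delta_k ,
\]
and no term is positive. For $\phi(x)=x^2$, the $k$th term vanishes only if $\Delta_k=0$.

(b) Suppose that $\Delta_k\le0<\Delta_{k+1}$. Then $a_k<1$. Since $\Delta_k\le0$, there is an $i<k$ with $a_i\ge1$. Since $\Delta_{k+1}>0$, there is a $j>k$ with $a_j>1$. This contradicts log-concavity. \eop

For $1\le k\le n$, the function $b_k(p):=\bP(B_p\ge k)$ is an increasing homeomorphism of $[0,1]$. Hence so is
\[
T_k:=b_{k+1}\circ b_k^{(-1)},\qquad 1\le k<n.
\]
Let $X$ be a sum of at most $n$ independent Bernoulli variables. By Newton's inequalities (Theorem~51 in~\cite{hlp52}), the sequence $\bP(X=j)/\binom nj$ is log-concave. Applying Lemma~\ref{lem:1}(b) with $Y=B_p$ and $b_k(p)=\bP(X\ge k)$ gives
\begin{equation}
\label{eq:oneside}
\bP(X\ge k+1)\le T_k\bigl(\bP(X\ge k)\bigr).
\end{equation}
(If $\bP(X\ge k)$ is $0$ or $1$, this is trivial.) The next two lemmas carry \eqref{eq:oneside} over to $K$.

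\begin{lemma}
\label{lem:2}
Each of the functions $T=T_k$ is convex and satisfies, for $x,y\in[0,1]$,
\begin{align}
\label{eq:and} T(x)T(y)&\le T(xy),\\
\label{eq:or} T(x)+T(y)-T(x)T(y)&\le T(x+y-xy).
\end{align}
\end{lemma}

\noindent{\em Proof.} Let $x=b_k(p)$ with $0<p<1$, and put $z:=p/(1-p)$. Since $b_k'(p)=k\bP(B_p=k)/p$, we have $T'(x)=(n-k)z/k$. This increases with $p$, so $T$ is convex. Moreover,
\[
\frac{n-k}{k}\cdot\frac{T(x)}{xT'(x)}=\frac{b_{k+1}(p)}{z\,b_k(p)}
=\frac{\sum_{j=k}^n\binom n{j+1}z^j}{\sum_{j=k}^n\binom njz^j}
=\bE\Bigl(\frac{n-B_p}{B_p+1}\Bigm| B_p\ge k\Bigr).
\]
The conditional laws on the right have monotone likelihood ratio in $p$, and $(n-j)/(j+1)$ decreases in $j$. Therefore $xT'(x)/T(x)$ is non-decreasing. So the function $s\mapsto\ln T(e^s)$ is convex on $(-\infty,0]$. As it vanishes at $0$, it is superadditive there, which gives \eqref{eq:and}.

The identity $1-b_k(p)=b_{n-k+1}(1-p)$ shows that $\widetilde T(x):=1-T(1-x)$ is the inverse of $T_{n-k}$. By \eqref{eq:and} for $T_{n-k}$, we have $T_{n-k}(\widetilde T(x)\widetilde T(y))\ge xy$, that is, $\widetilde T(x)\widetilde T(y)\ge\widetilde T(xy)$. Replacing $x,y$ by $1-x,1-y$ gives \eqref{eq:or}. \eop

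Fix $T=T_k$. For real random variables, write $X'\lhd X$ if $\bP(X'\ge x)\le T(\bP(X\ge x))$ for all $x\in\mathbb R$. Conditions of the form \eqref{eq:and}, \eqref{eq:or} are used by Bobkov~\cite{bo96,bo97} to pass from one dimension to product measures. The following is a version of that principle.

\begin{lemma}
\label{lem:3}
Let $X$ be independent of $Y$, and let $X'$ be independent of $Y'$. If $X'\lhd X$ and $Y'\lhd Y$, then $X'+Y'\lhd X+Y$.
\end{lemma}

\noindent{\em Proof.} We first show that, for every non-increasing $\psi:(0,1)\to[0,1]$,
\begin{equation}
\label{eq:tensor}
\int_0^1T(\psi(s))\,dT(s)\le T(a),\qquad\text{where } a:=\int_0^1\psi(s)\,ds.
\end{equation}
By uniform approximation, it is enough to consider step functions. Fix the steps and the value of $a$. The heights then range over the intersection of the simplex $\{1\ge y_1\ge\dots\ge y_r\ge0\}$ with a hyperplane. The left side of \eqref{eq:tensor} is convex in the heights, so it is largest at an extreme point of this intersection. Such a point lies on an edge of the simplex, whose vertices have the form $(1,\dots,1,0,\dots,0)$. We may therefore assume that $\psi$ equals $1$ on $(0,s)$, a constant $y$ on $(s,t)$, and $0$ on $(t,1)$. The inequality to be proved becomes
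\begin{equation}
\label{eq:twostep}
(1-T(y))\,T(s)+T(y)\,T(t)\le T(a),\qquad (1-y)s+yt=a,\quad 0\le s\le t\le1.
\end{equation}
For fixed $y$ and $a$, the admissible pairs $(s,t)$ form a segment, on which the left side is convex. At each endpoint of the segment we have $s=t$, $s=0$ or $t=1$. In the first case \eqref{eq:twostep} is an equality, in the second it is \eqref{eq:and}, and in the third it is \eqref{eq:or}. This proves \eqref{eq:tensor}.

Now fix $x$. Let $q$ be the quantile function of $-Y$, and let $\xi$ have distribution function $T$ on $(0,1)$. For every $c$,
\[
\bP(q(\xi)\le c)=T\bigl(\bP(-Y\le c)\bigr)\ge\bP(-Y'\le c),
\]
so $q(\xi)$ is stochastically smaller than $-Y'$. The function $g(c):=\bP(X\ge x+c)$ is non-increasing. Using $X'\lhd X$, then this stochastic comparison, and then \eqref{eq:tensor} with $\psi=g\circ q$, we obtain
\[
\bP(X'+Y'\ge x)\le\bE T(g(-Y'))\le\bE T(g(q(\xi)))\le T\Bigl(\int_0^1g(q(s))\,ds\Bigr).
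\]
The last integral is $\bP(X+Y\ge x)$. \eop

\noindent{\em Proof of Theorem~\ref{thm:1}.} (i) Let $1\le k<m$ and $T=T_k$. Apply \eqref{eq:oneside} to the number of valuations that are at least $x$, and to the number of costs that are at most $-x$. This gives $V_{[k+1]}\lhd V_{[k]}$ and $-C_{(k+1)}\lhd-C_{(k)}$. By Lemma~\ref{lem:3} and \eqref{eq:event},
\[
\bP(K\ge k+1)\le T_k\bigl(\bP(K\ge k)\bigr).
\]
This also holds for $m\le k<n$, when the left side is zero. Since $T_k$ is increasing and $T_k(b_k(p))=b_{k+1}(p)$, assertion (i) follows by induction on $l$.

(ii) By (i), for every $p$ we have $K\preceq B_p\wedge m$ on $\{0,\dots,m\}$ and $K\preceq B_p$ on $\{0,\dots,n\}$. The mean of $B_p\wedge m$ increases continuously from $0$ to $m$, so it equals $\mu$ for one value of $p$. For that value, Lemma~\ref{lem:1}(a) gives $K\cx B_p\wedge m$. It also gives $K\cx B_{\mu/n}$. The latter relation applies in particular to $B_p\wedge m$, which is itself an efficient quantity with mean $\mu$. \eop

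\noindent{\em Proof of Theorem~\ref{thm:2}.} For $(u,v)\in(0,1)^2$, put $\rho(u,v):=uv/((1-u)(1-v))$, and consider the subsets of $(0,1)^2$ given by
\[
A:=\{(u,v):F^{(-1)}(1-u)\ge G^{(-1)}(v)\},\qquad A_\theta:=\{(u,v):\rho(u,v)\le\theta\}.
\]
The pair $(V_{[k]},C_{(k)})$ has the law of $(F^{(-1)}(1-U),G^{(-1)}(U'))$, where $U$ and $U'$ are the $k$th smallest points of independent uniform samples of sizes $N$ and $M$. The joint density of $(U,U')$ is proportional to $(uv)^{k-1}(1-u)^{N-k}(1-v)^{M-k}$. Hence \eqref{eq:event} gives
\begin{equation}
\label{eq:family}
\bP(K\ge k)=c_k\int_A\rho^{k-1}\,d\lambda,\qquad 1\le k\le m,
\end{equation}
where $d\lambda:=(1-u)^{N-1}(1-v)^{M-1}du\,dv$ and $c_k:=k^2\binom Nk\binom Mk$.

Suppose that $F$ and $G$ are continuous and satisfy \eqref{eq:odds}. Then $F=\chi\circ G$, where $\chi(v):=v/(v+\theta(1-v))$, and $G^{(-1)}$ is strictly increasing. Therefore
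\begin{equation}
\label{eq:Atheta}
A=\{(u,v):1-u\ge\chi(v)\}=A_\theta .
\end{equation}
In particular, \eqref{eq:family} holds for $K_\theta$ with $A_\theta$ in place of $A$.

(i) For general $F$ and $G$, put
\[
d_k:=\frac{\bP(K\ge k)-\bP(K_\theta\ge k)}{c_k\theta^{k-1}}=\int(\mathbf 1_A-\mathbf 1_{A_\theta})(\rho/\theta)^{k-1}\,d\lambda .
\]
We have $\rho>\theta$ on $A\setminus A_\theta$ and $\rho\le\theta$ on $A_\theta\setminus A$. So, for $1\le k<m$,
\begin{equation}
\label{eq:NP}
d_{k+1}-d_k=\int_{A\triangle A_\theta}|\rho/\theta-1|\,(\rho/\theta)^{k-1}\,d\lambda\ge0 .
\end{equation}
This proves (i), which says that $K_\theta\preceq K$.

(ii) By \eqref{eq:family}, each $\bP(K_\theta\ge k)$ increases strictly and continuously from $0$ to $1$ as $\theta$ runs over $(0,\infty)$. So $\bE K_\theta=\mu$ has a unique solution, and Lemma~\ref{lem:1}(a) applies.

(iii) Sufficiency follows from \eqref{eq:Atheta}. Conversely, suppose that $\Var K=\Var K_\theta$. By Lemma~\ref{lem:1}(a), $d_1=d_2=0$. By \eqref{eq:NP}, the set $A\triangle A_\theta$ then has Lebesgue measure zero.

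Put $D(u,v):=uv-\theta(1-u)(1-v)$, so that $A_\theta=\{D\le0\}$. Fix $x$, and let
\[
u_0:=1-F(x),\qquad u_1:=1-F(x-),\qquad v_0:=G(x).
\]
If $u<u_1$ and $v<v_0$, then $F^{(-1)}(1-u)\ge x\ge G^{(-1)}(v)$, so $(u,v)\in A$. If $D(u_1,v_0)$ were positive, then $u_1,v_0>0$, and such points near $(u_1,v_0)$ would form a non-empty open subset of $A\setminus A_\theta$. Hence $D(u_1,v_0)\le0$. Similarly, if $u>u_0$ and $v>v_0$, then $F^{(-1)}(1-u)\le x<G^{(-1)}(v)$, so $(u,v)\notin A$. This forces $D(u_0,v_0)\ge0$. Since $u_0\le u_1$ and $D$ is strictly increasing in $u$, we conclude that $u_0=u_1$ and $D(u_0,v_0)=0$. Thus $F$ is continuous and \eqref{eq:odds} holds, and then $G=\chi^{(-1)}\circ F$ is continuous too. The final assertion is the case $\theta=1$. \eop

For Theorem~\ref{thm:3} we need a random variable $X_\theta$ with Fisher's noncentral hypergeometric law,
\[
f_k:=\bP(X_\theta=k)\ \propto\ \binom Nk\binom Mk\theta^k,\qquad 0\le k\le m.
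\]
Denote its mean, variance and third central moment by $\nu$, $\sigma^2$ and $\varkappa$. A dot will denote the derivative with respect to $\ln\theta$. These laws form an exponential family, so $\dot\nu=\sigma^2$, the derivative of $\sigma^2$ is $\varkappa$, and $\nu$ increases from $0$ to $m$. Put
\[
\delta:=\sigma^2-H(\nu),\qquad\text{so that}\qquad \dot\delta=\varkappa-H'(\nu)\sigma^2 .
\]
We also use the abbreviations
\[
L:=N+M,\quad J:=NM-L\nu,\quad R:=(N-\nu)(M-\nu),\quad S:=NM+J,\quad \beta_*:=\frac J{\nu S}.
\]
Note that $S=N(M-\nu)+M(N-\nu)>0$.

The comparison of $\sigma^2$ with $H(\nu)$ is familiar from the theory of $2\times2$ tables (see Kou and Ying~\cite{ky96}), and the moment identities used below are classical (see Harkness~\cite{ha65}). We make no claim of novelty for the first assertion of the next lemma. The second is what allows us to pass from $X_\theta$ to $K_\theta$.

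\begin{lemma}
\label{lem:4}
For all $\theta>0$, one has $0<\delta\le1/4$ and $\delta+\beta_*\dot\delta-\beta_*^2\sigma^4>0$.
\end{lemma}

\noindent{\em Proof.} The ratio of the law of $X_\theta$ to the binomial law with parameters $N$ and $\nu/N$ is proportional to $\binom Mkc^k$ for some $c>0$, so it is log-concave. Lemma~\ref{lem:1} gives $\sigma^2\le\nu(1-\nu/N)$, that is, $\sigma^{-2}\ge1/\nu+1/(N-\nu)$. The same holds with $M$ in place of $N$. Adding the two inequalities, we get
\begin{equation}
\label{eq:crude}
\sigma^2\le2H(\nu).
\end{equation}

Let $Q(x):=x^2-\theta(N-x)(M-x)$. Summing the relation $(k+1)^2f_{k+1}=\theta(N-k)(M-k)f_k$ with the weights $1$ and $k$ gives
\begin{equation}
\label{eq:moments}
\bE Q(X_\theta)=0,\qquad \bE X_\theta Q(X_\theta)=\nu^2+\sigma^2 .
\end{equation}
The first identity says that $\theta=(\nu^2+\sigma^2)/(R+\sigma^2)$. Since $R=J+\nu^2$, it follows that
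\[
(R+\sigma^2)(1-\theta)=J,\qquad (R+\sigma^2)\,Q'(\nu)=\nu S+L\sigma^2 .
\]
Expanding $Q$ about $\nu$ in $\bE(X_\theta-\nu)Q(X_\theta)$, we see from \eqref{eq:moments} that $Q'(\nu)\sigma^2+(1-\theta)\varkappa=\nu^2+\sigma^2$. Multiplying by $R+\sigma^2$ yields
\begin{equation}
\label{eq:third}
J\varkappa=\nu^2R-\nu S\sigma^2+(R+\nu^2)\sigma^2-(L-1)\sigma^4 .
\end{equation}

From the definition of $H$ and the relations $L\nu=NM-J$ and $\nu^2=R-J$, we find
\[
H(\nu)=\frac{\nu R}S,\qquad H'(\nu)=\frac{3R-S}{S}+\frac{L\nu R}{S^2}=\frac{2R\,(2NM+J)}{S^2}-1 .
\]
Put $\zeta:=N^2M^2/(\nu S)$. As $S^2-J(2NM+J)=N^2M^2$ and $L\nu S=N^2M^2-J^2$, we have
\begin{equation}
\label{eq:algebra}
R+\nu^2-JH'(\nu)=\frac{2RN^2M^2}{S^2}=2\zeta H(\nu),\qquad \beta_*^2=\frac{\zeta-L}{\nu S}.
\end{equation}
The first two terms on the right of \eqref{eq:third} add up to $-\nu S\delta$. Subtract $JH'(\nu)\sigma^2$ from both sides of \eqref{eq:third}, divide by $\nu S$ and use the first identity in \eqref{eq:algebra}. This gives
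\begin{equation}
\label{eq:ode}
\delta+\beta_*\dot\delta=\frac{\sigma^2}{\nu S}\bigl[2\zeta H(\nu)-(L-1)\sigma^2\bigr].
\end{equation}
By the second identity in \eqref{eq:algebra} and by \eqref{eq:crude},
\begin{equation}
\label{eq:positive}
\delta+\beta_*\dot\delta-\beta_*^2\sigma^4=\frac{\sigma^2}{\nu S}\bigl[\zeta\,(2H(\nu)-\sigma^2)+\sigma^2\bigr]>0 .
\end{equation}

It remains to bound $\delta$. As $\theta\to0$ or $\theta\to\infty$, the law of $X_\theta$ concentrates at $0$ or at $m$, so $\delta\to0$. If $\delta$ were not everywhere positive, it would attain a non-positive minimum. At that point $\dot\delta=0$, contradicting \eqref{eq:positive}. Hence $\delta>0$, and $\delta$ attains its maximum. At a point of maximum, \eqref{eq:ode} and \eqref{eq:crude} give
\[
\delta\le\frac{4\zeta H(\nu)^2}{\nu S}=4\Bigl(\frac{NMR}{S^2}\Bigr)^2\le\frac14,
\]
because $S^2=(N(M-\nu)+M(N-\nu))^2\ge4NMR$. \eop

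\noindent{\em Proof of Theorem~\ref{thm:3}.} We begin by computing the law of $K_\theta$. For the distributions \eqref{eq:logistic}, put $u=u(x):=1-F(x)$ and $v=v(x):=G(x)$. Then
\[
u'=-u(1-u),\qquad v'=v(1-v),\qquad uv=\theta(1-u)(1-v).
\]
In the absence of ties, the efficient quantity is the number of valuations among the $M$ largest of all $N+M$ valuations and costs. This is well known (see, for example,~\cite{bgg20}): if there are $k$ such valuations, then exactly $k$ costs lie outside the top $M$, and \eqref{eq:event} gives $K=k$. Integrate over the position $x$ of the $M$th largest value, which belongs to one of $k$ buyers or to one of $M-k$ sellers. This gives
\begin{align*}
\bP(K_\theta=k)&=\binom Nk\binom Mk\int_{\mathbb R}u^k(1-u)^{N-k}v^k(1-v)^{M-k}\bigl[k(1-u)+(M-k)v\bigr]dx\\
&=\binom Nk\binom Mk\theta^k\int_{\mathbb R}\bigl[Mv+k(1-u-v)\bigr]\,\omega\,dx,
\end{align*}
where $\omega:=(1-u)^N(1-v)^M$ decays exponentially at $\pm\infty$. Let $\langle\cdot\rangle$ denote the average with respect to the probability density proportional to $\omega$. Since $\omega'=(Nu-Mv)\,\omega$ has integral zero,
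\[
\tau:=N\langle u\rangle=M\langle v\rangle\in(0,m).
\]
With $h:=NM/L$, we have $\langle1-u-v\rangle=1-\tau/h$. So $\bP(K_\theta=k)$ is a positive multiple of $f_k(1+\gamma k)$, where $\gamma:=1/\tau-1/h$. After normalisation,
\begin{equation}
\label{eq:tilt}
\bP(K_\theta=k)=f_k\bigl(1+\beta(k-\nu)\bigr),\qquad \beta:=\frac\gamma{1+\gamma\nu},
\end{equation}
and therefore
\begin{equation}
\label{eq:meanvar}
\bE K_\theta=\nu+\beta\sigma^2,\qquad \Var K_\theta=\sigma^2+\beta\varkappa-\beta^2\sigma^4 .
\end{equation}

Next we show that $\beta$ lies between $0$ and $\beta_*$. Since $1-u-v=(1-\theta)(1-u)(1-v)$, the difference $h-\tau$ has the sign of $1-\theta$. Averaging the relation $uv=\theta(1-u)(1-v)$ gives
\[
Q(\tau)=NM(1-\theta)\bigl(\langle u\rangle\langle v\rangle-\langle uv\rangle\bigr).
\]
The last factor is positive, because $u$ is strictly decreasing and $v$ is strictly increasing. On the other hand, $Q(\nu)=-(1-\theta)\sigma^2$ by \eqref{eq:moments}. As $Q$ is strictly increasing on $[0,m]$, the difference $\tau-\nu$ also has the sign of $1-\theta$. Thus $\tau$ lies between $\nu$ and $h$, and $\gamma$ lies between $0$ and $\gamma_*:=1/\nu-1/h=J/(\nu NM)$. Since $1+\gamma_*\nu=S/(NM)>0$, the map $y\mapsto y/(1+y\nu)$ is increasing on the interval between $0$ and $\gamma_*$. It sends $\gamma_*$ to $\beta_*$, which proves the claim.

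The function $H$ is concave, being a constant multiple of the harmonic mean of the positive affine functions $x$, $x$, $N-x$ and $M-x$. So $H(\bE K_\theta)\le H(\nu)+H'(\nu)\beta\sigma^2$, and \eqref{eq:meanvar} yields
\[
\Var K_\theta-H(\bE K_\theta)\ge\delta+\beta\dot\delta-\beta^2\sigma^4 .
\]
The right side is a concave function of $\beta$. By Lemma~\ref{lem:4}, it is positive at $0$ and at $\beta_*$, and hence everywhere between them. This proves the first inequality in \eqref{eq:quarter}.

For the second, choose $\theta'$ with $\bE X_{\theta'}=\bE K_\theta$. By \eqref{eq:tilt}, the ratio $\bP(K_\theta=k)/\bP(X_{\theta'}=k)$ is a geometric sequence times a positive affine one, so it is log-concave. Lemmas~\ref{lem:1} and~\ref{lem:4} give
\[
\Var K_\theta\le\Var X_{\theta'}\le H(\bE K_\theta)+\tfrac14 .
\]
Finally, \eqref{eq:sandwich} follows from \eqref{eq:quarter} and Theorems~\ref{thm:1}(ii) and~\ref{thm:2}(ii). \eop

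\noindent{\em Proof of Theorem~\ref{thm:4}.} (i) Since $K(t)$ is the number of $k\le m$ with $V_{[k]}-C_{(k)}\ge t$, we have
\[
W=\int_0^\infty K(t)\,dt,\qquad \bE W=\int_0^\infty\mu(t)\,dt .
\]
Minkowski's integral inequality gives $(\Var W)^{1/2}\le\int_0^\infty(\Var K(t))^{1/2}dt$. The taxed market satisfies {\bf (A1)}, so Theorem~\ref{thm:1}(ii) bounds the integrand as required.

(ii) Now $K(t)=0$ for $t>1$, and $p(t):=\mu(t)/n$ satisfies $\int_0^1p(t)\,dt=w$. The variance bound follows from (i) and the concavity of $(p(1-p))^{1/2}$. Next, fix $s$ and put $\Lambda(t):=\ln\bE e^{sK(t)}$. By Jensen's inequality,
\[
\bE\exp\int_0^1\bigl(sK(t)-\Lambda(t)\bigr)dt\le\int_0^1\bE e^{sK(t)-\Lambda(t)}\,dt=1 .
\]
Using Theorem~\ref{thm:1}(ii) and the concavity of the logarithm, we conclude that
\[
\ln\bE e^{sW}\le\int_0^1\Lambda(t)\,dt\le n\int_0^1\ln\bigl(1+p(t)(e^s-1)\bigr)dt\le n\ln\bigl(1+w(e^s-1)\bigr).
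\]
If $N=M$, the costs are zero and the valuations are Bernoulli with parameter $w$, then $W$ has the law of $B_w$, and both bounds are equalities. \eop

\end{document}
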